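# Finding plans subject to information stipulations is undecidable when the divulged plan is redacted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shell and O'Kane search for a robot's plan, together with an information disclosure policy, subject to stipulations on what an observer who knows the plan can infer. In their model the policy censors the robot's actions and observations, but not the divulged plan. We show that no algorithm can dispense with this exemption. If an observer with perfect recall receives the plan's graph with the policy applied to its labels, then the existence of a solution is undecidable, and no computable function bounds the length of the shortest one. This holds with four actions, four observations, one two-literal clause, and a fixed policy that conflates a single pair of actions. When the policy is sought too, it suffices to stipulate that one bit be communicated and another concealed, whereas stipulations whose literals all have the same sign remain decidable. Decidability also returns if plans must be forests with one event per edge, or if the observer learns only which streams the plan can emit.

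## 1 Introduction

In 2004, two cryptographers inferred words blacked out of declassified documents by measuring the bars that covered them [4]. Redaction removes content and leaves shape. The same holds for a robot's plan: an operator who shows an auditor the flowchart, with some labels obscured, still reveals where the plan branches and where its branches rejoin.

Zhang, Shell and O'Kane [1] study robots watched through an *information disclosure policy*, a map that makes certain actions or observations look alike. A stipulation says what the observer must learn and what it must not. Their main algorithm seeks a plan and a policy jointly, assuming that the plan will itself be divulged. They choose to divulge it uncensored, because that gives the best-informed adversary [1, §3.3]. But stipulations also demand communication, and a better-informed observer is easier to communicate with. It is therefore natural to ask whether their results extend to an observer who sees the plan through the same policy as everything else.

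```
(a)                +--pebble---> [ ] --leave--> stop
    [ ]--inspect-->( )
                   +--breeder--> [ ] --leave--> stop

(b)                +--pebble----+
    [ ]--inspect-->( )          +--> [ ] --leave--> stop
                   +--breeder---+
```
*Fig. 1. Two plans with the same executions. With the actions blacked out, only (b) shows that the robot is not spying.*

Figure 1 adapts their nuclear inspection scenario. A robot first chooses to *inspect* or to *spy*, and then senses the type of the facility. An inspector finishes by leaving. A spy finishes by sending one of two messages, which must match the type. All actions look alike to the host, who knows that the plan achieves its goal and must be convinced that the robot is not spying.

Divulged verbatim, either plan is convincing. Once redacted, plan (a) could be a spy's plan. Plan (b) could not, because it visibly forgets the facility type before its last action. The robot can thus communicate by merging branches. We will see that a stipulation can force it to merge them in the pattern of a grid.

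### 1.1 Contributions and itinerary

Our main result (Theorem 1) is that planning with a redacted plan is as hard as the halting problem, whether the policy is given or sought. The authors of [1] emphasize that their joint problem needs no generate-and-check. Under redaction, generate-and-check still finds a solution whenever one exists, but no algorithm can always tell when to give up.

We also show which ingredients the lower bound needs. The table concerns the joint search for plan and policy, in finite state-determined worlds, against an observer with perfect recall.

| What is divulged | Restriction | Status |
|---|---|---|
| The plan, verbatim | None | Search procedure in [1] |
| The redacted plan | One fixed three-clause stipulation | **Undecidable** (Theorem 1) |
| The redacted plan | Forest plans | Decidable (Theorem 2) |
| The redacted plan | No literal negated | Decidable (Theorem 3) |
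| The redacted plan | Every literal negated | Polynomial time (Theorem 3) |
| The set of streams the plan can emit | None | Decidable (Theorem 4) |

Section 2 discusses earlier work, Section 3 recalls the model, and Section 4 defines redaction. Section 5 proves the lower bound, and Section 6 treats the decidable cases.

## 2 Related work

We use the p-graphs of Saberifar et al. [3] and the stipulations of [1]. In [1] and its companion [2], the observer knows the plan, or a given finite collection containing it, or only the goal, or only the world. A redacted plan is a finite collection too, but one that depends on the graph the planner returns.

Keeping secrets from an observer is also studied under the name of opacity, in supervisory control [5] and in games [6]. Cui et al. [7] recently solved an intermediate case, in which the observer overhears control decisions without knowing the controller. Synthesis from specifications of knowledge and time is decidable for one agent [8] and undecidable for two, even when one sees everything and the other nothing [9]. Maubert and Murano [10] discuss how such results depend on whether strategies are known. In all of these models, knowledge depends on how the controller behaves. Here it depends on how the controller is drawn, and undecidability arises with one observer, terminating plans and a propositional stipulation.

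The idea behind our grid comes from logic. Quantifying over all labellings of a graph can force two paths to meet, as in modal correspondence theory [11]. Similarly, satisfiability of quantified CTL is undecidable when the quantifiers label graphs and decidable when they label trees [12, 13]. Our stipulations have no quantifiers, so the observer's doubt about one pair of actions has to play that role. We must also handle nondeterministic plans, which can make paths meet without forming a grid. The reduction is from a standard tiling problem [14].

## 3 The model: worlds, plans and observers

The notions in this section are those of [1, 3].

### 3.1 P-graphs, planning problems and plans

A *p-graph* is a finite directed bipartite graph on *action vertices* and *observation vertices*, with a nonempty set of initial vertices of one kind. Each edge bears a nonempty set of actions or of observations, according to the kind of its source. Actions and observations are *events*, and $\Sigma$ is the finite set of all events. An event is *available* at a vertex if an outgoing edge bears it. An *execution* is a sequence of events that can be traced from an initial vertex.

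A *planning problem* is a p-graph $W$, the *world*, with a set of *goal* vertices. As in [1], worlds are *state-determined*: there is one initial vertex $w_0$, and an event $e$ available at $w$ leads to a unique vertex $w\cdot e$. For sets we write
$$S\cdot L=\{w\cdot e : w\in S,\ e\in L \text{ available at } w\}.$$

A *plan* is a p-graph $P$ with a set of *terminal* vertices, whose initial vertices are of the same kind as $w_0$. A *joint execution* is an execution of both $P$ and $W$. A plan vertex $v$ is *paired* with a world vertex $w$ if some joint execution reaches both.

**Definition 1 (solves).** A plan $P$ *solves* $W$ if the joint executions have bounded length and, whenever $v$ is paired with $w$:

1. every action available at $v$ is available at $w$;
2. every observation available at $w$ is available at $v$;
3. if $v$ is terminal, then $w$ is a goal;
4. if $v$ is not terminal, some joint continuation from $(v,w)$ reaches a terminal vertex.

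The *length* of such a plan is that of its longest joint execution. Plans may be nondeterministic, and may have cycles or unused edges. We call a plan *deterministic* if it has one initial vertex, at most one action available at each vertex, and no two edges with the same source sharing an event.

### 3.2 Disclosure policies, estimates and stipulations

An *information disclosure policy* is a map $h:\Sigma\to X$. The *view* of an execution $s$ is $h(s)$, taken letter by letter.

**Definition 2 (estimate).** Suppose the observer knows that the robot's plan lies in a collection $\mathcal D$. Its *estimate* at view $x$ is the set of world vertices reached by joint executions that have view $x$ and belong to some member of $\mathcal D$.

This observer has perfect recall. The estimate of any I-state graph (finite filter) in [1] is a union of such sets, so none is finer. It is also the estimate maintained by the update rules of [1, §5.2]. We do not use the I-state graph $h\langle W\rangle$, which can pool views that the divulged plan separates.

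A *stipulation* $\Phi$ is a formula in conjunctive normal form with one symbol for each world vertex. A symbol is true when its vertex is in the estimate. A plan *satisfies* $\Phi$ if $\Phi$ is true at the view of each of its joint executions. For example, $\neg a\vee\neg b$ requires the observer to tell $a$ from $b$, and $c\leftrightarrow c'$ forbids it to tell $c$ from $c'$.

## 4 The observer's knowledge of a redacted plan

**Definition 3 (redaction and readings).** The *redaction* $h\langle P\rangle$ is $P$ with each edge's label set replaced by its image under $h$. A *reading* of $P$ is a plan $Q$ that solves $W$ and has $h\langle Q\rangle=h\langle P\rangle$. In particular, $Q$ has the same vertices, edges, initial vertices and terminal vertices as $P$.

The readings are exactly the plans that cannot be ruled out by an observer who is given $h\langle P\rangle$ and knows that the robot achieves its goal.

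> **Problem:** Redacted-Seek$_x$ and Redacted-Seek$_{x,\lambda}$
>
> *Input:* A planning problem $W$ and a stipulation $\Phi$. For Redacted-Seek$_x$, also a policy $h$.
>
> *Question:* Is there a plan $P$ (and, for Redacted-Seek$_{x,\lambda}$, a policy $h$) such that $P$ solves $W$ and satisfies $\Phi$ when $\mathcal D$ is the set of readings of $P$?

We call such a plan, or pair, a *solution*. Taking $\mathcal D=\{P\}$ in the second problem gives Seek$_{x,\lambda}$ of [1].

**Lemma 1.** *(i) It is decidable whether a given pair $(P,h)$ is a solution.*

*(ii) Let $P$ solve $W$, and let $h'$ conflate every pair of events that $h$ conflates. After each joint execution of $P$, the estimate under $h$ is contained in the estimate under $h'$.*

*Proof.* (i) There are finitely many relabellings of $P$. For each, Definition 1 can be checked on the finite graph of pairs. Those that pass have finitely many joint executions, so all estimates can be listed.

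(ii) We have $h'=g\circ h$ for some $g$. So a reading under $h$ is a reading under $h'$, and executions with equal views under $h$ have equal views under $h'$. ∎

## 5 Searching for plans and disclosure policy: the lower bound

### 5.1 A world built from tiles

A *tiling instance* consists of a finite set $T$, relations $R_E,R_N\subseteq T\times T$, and tiles $t_{\rm in},t_{\rm fin}\in T$. A *tiling* is a map $t:\{0,\dots,p\}\times\{0,\dots,q\}\to T$, for some $p,q\ge0$, such that $t(0,0)=t_{\rm in}$, $t(p,q)=t_{\rm fin}$, and
$$(t(i,j),t(i+1,j))\in R_E,\qquad (t(i,j),t(i,j+1))\in R_N$$
wherever both cells exist. Deciding whether a tiling exists is $\Sigma^0_1$-complete, that is, equivalent to the halting problem. This is the standard encoding of Turing machine configurations as rows [14], with the two corner tiles forcing the four borders.

Fix an instance. We call $E$ and $N$ *directions*. A *marked tile* is a pair $(t,A)$ with $t\in T$ and $A\subseteq\{E,N\}$, where $A=\emptyset$ is allowed only if $t=t_{\rm fin}$. The set $A$ lists the directions in which the rectangle continues. We call $(t',A')$ a *$d$-successor* of $(t,A)$ if $d\in A$, $(t,t')\in R_d$, and $A$ and $A'$ agree on the direction other than $d$. Give the marked tiles distinct binary *codes* of a common length $\ell\ge1$.

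The actions are $0,1,\bar0,\bar1$, and the observations are $\mathsf{go},\mathsf{ask},E,N$. The policy $h_0$ conflates $0$ with $1$ and nothing else. We call $0$ and $1$ *hidden*, and the other events *visible*.

**The base world $W_0$.** There is one goal, an action vertex without outgoing edges. At the initial vertex, actions $0$ and $1$ lead to observation vertices $c$ and $c'$ respectively. There the only observation is $\mathsf{go}$, which starts the first *round*. A round has four parts.

1. *Code.* The robot enters the code of a marked tile by $\ell$ hidden actions. In the first round its tile must be $t_{\rm in}$. In a round started by direction $d$, it must be a $d$-successor of the previous marked tile. A bit is available exactly when the bits entered, including it, form a prefix of a permitted code. After each bit the observations are $\mathsf{go}$, which continues, and $\mathsf{ask}$, which leads to the goal.
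2. *Answer.* The robot takes either hidden action, and $\mathsf{go}$ follows.
3. *Bet.* The robot takes either hidden action.
4. *Hub.* At this observation vertex, with current marked tile $(t,A)$, each $d\in A$ starts a new round, $\mathsf{ask}$ leads to the goal, and $\mathsf{go}$ starts a *recital*. In the recital the robot must spell the code of $(t,A)$ with the visible actions $\bar0,\bar1$. Each is followed by $\mathsf{go}$, and the last $\mathsf{go}$ leads to the goal.

Once a code is complete, the world vertex records only the current marked tile and the position in the round. In particular, $W_0$ ignores the values of answers and bets. Note that $\mathsf{go}$ is available at every observation vertex.

**The world $W$.** We add to $W_0$ a *mode*, which is one of idle, armed, $E$, $N$, $EN$, $NE$. It starts idle and changes only as follows.

- A bet of $1$, made in idle mode when $A=\{E,N\}$, sets the mode to armed.
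- A direction $d$ changes armed to $d$. In mode $d$, the other direction $d'$ gives mode $dd'$, while a repetition of $d$ gives idle.
- In mode $EN$ the only available answer is $1$, and in mode $NE$ it is $0$. This answer resets the mode to idle.

Thus a robot that becomes armed undertakes to report, two rounds later, the order in which the two directions occurred.

Finally, split the goal into three goals $a$, $b$ and $z$. After a code bit, $\mathsf{ask}$ leads to $a$ if the bit was $0$ and to $b$ if it was $1$. At a hub, $\mathsf{ask}$ leads to $b$ if the mode is armed and to $a$ otherwise. Recitals lead to $z$. The stipulations are
$$\Phi_1=\neg a\vee\neg b,\qquad \Phi_2=(\neg a\vee\neg b)\wedge(\neg c\vee c')\wedge(c\vee\neg c').$$

Forgetting the mode and identifying the goals maps $W$ to $W_0$. This map preserves transitions and goals, and it preserves the set of available events except at the restricted answers. Hence:

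> (∗) A plan solves $W$ if and only if it solves $W_0$ and never offers the forbidden answer in mode $EN$ or $NE$. In that case its joint executions in the two worlds coincide.

### 5.2 From a tiling to a plan

**Lemma 2.** *If a tiling exists, then some deterministic acyclic plan is a solution for $W$, $h_0$ and $\Phi_2$, and hence also for $\Phi_1$.*

*Proof.* Mark the tile in cell $(i,j)$ with $E$ if $i<p$ and with $N$ if $j<q$. For each cell, the plan $P$ has its own chain of vertices. The chain enters the cell's code, answers $0$, bets $0$ and arrives at a hub. From the hub, a $\mathsf{go}$ edge leads to a recital of that code, and an edge for each marked direction leads to the start of the neighbouring cell's chain. Wherever the world offers $\mathsf{ask}$, and at the end of each recital, the plan moves to a terminal vertex. The plan begins with $0$ and $\mathsf{go}$, which lead to the chain of $(0,0)$. The mode stays idle, and $P$ solves $W$.

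Let $Q$ be any reading. Its visible labels are those of $P$, and each of its other edges bears a nonempty subset of $\{0,1\}$.

*In each cell, $Q$ enters the same code as $P$.* A joint execution that has entered some code bits there can be continued, using $\mathsf{go}$ and the actions of $Q$, through the recital. There $Q$ spells the cell's code. By condition 1 of Definition 1, this is the code that was entered.

*$Q$ is never armed.* Suppose it is armed at the hub of $(i,j)$. By the previous paragraph, $i<p$ and $j<q$. Continuing by $E$ and then $N$ reaches the answer vertex of $(i+1,j+1)$ in mode $EN$. Continuing by $N$ and then $E$ reaches the same plan vertex in mode $NE$. The nonempty set on its outgoing edge must then lie in both $\{1\}$ and $\{0\}$, which is impossible.

A view determines a path in the plan's graph. So, at any view ending in $\mathsf{ask}$, all readings reach the same one of $a$ and $b$. No other estimate contains $a$ or $b$. Changing the first action to $1$ gives a reading, so the estimate after one event is $\{c,c'\}$. No other estimate contains $c$ or $c'$. ∎

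### 5.3 From a plan to a tiling

Now let $P$ be any plan that solves $W$. Let $J$ be the graph whose nodes are the paired vertices $(v,w)$ of $P$ and $W_0$, and whose arcs are the joint steps. Call $v$ an *answer vertex* or a *bet vertex* if it is paired with a vertex of $W_0$ at that position in a round. We first show that such vertices serve no other purpose, so they can be relabelled freely.

**Lemma 3.** *(i) An answer or bet vertex of $P$ is paired with only one vertex of $W_0$.*

*(ii) Let $Q$ be obtained from $P$ by placing arbitrary nonempty subsets of $\{0,1\}$ on the edges that leave answer and bet vertices. Then $Q$ has the same redaction under $h_0$ as $P$, and it solves $W_0$ with the same graph $J$ and the same view along each path.*

*Proof.* (i) Let $v$ be paired with $w$, the answer or bet position of some marked tile. Continue from $(v,w)$ to the goal, always taking an action of $P$ or the observation $\mathsf{go}$. Definition 1 guarantees that this is possible. The resulting sequence $s$ has $k$ hidden actions, followed by the visible code of that marked tile. Here $k=2$ for an answer and $k=1$ for a bet.

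Suppose $v$ is also paired with $w'$. Follow the same path of $P$, with the same events, from $(v,w')$. Each action is available in the world by condition 1, and $\mathsf{go}$ is always available. So $s$ can be traced from $w'$. The number $k$ determines the position of $w'$ in its round, and the visible code determines its marked tile. Hence $w'=w$.

(ii) By condition 1, the altered edges already bore subsets of $\{0,1\}$, so the redaction is unchanged. By (i), these edges are used only where $W_0$ offers both hidden actions and sends both to the same vertex. So the nodes and arcs of $J$, the views along its paths, and the conditions of Definition 1 are unaffected. ∎

**Lemma 4.** *If $P$ is a solution for $W$, $h_0$ and $\Phi_1$, then there is a tiling with $p+q$ at most the length of $P$.*

*Proof.* Put $\{0\}$ on every edge leaving a bet vertex. The mode then stays idle, so Lemma 3 and (∗) show that the result is a reading of $P$. It has the same views, readings and length as $P$, and is therefore a solution too. We may thus assume that $P$ always bets $0$.

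The *route* of an execution is its subsequence of directions. Let $\mathcal R$ be the set of routes of joint executions that end at a hub. This set is finite, nonempty and closed under prefixes.

*Step 1: the route determines the marked tile.* Two joint executions that end at hubs and have the same route also have the same view. Suppose their last codes differ in some bit. Cut both just after that bit and append $\mathsf{ask}$. The results are joint executions with equal views, one reaching $a$ and the other $b$. Since $P$ is a reading of itself, this violates $\Phi_1$.

So each $r\in\mathcal R$ has a well-defined marked tile $\tau(r)$. By Definition 1, from *every* node of $J$ at a hub reached with route $r$, each direction $d$ marked in $\tau(r)$ can be followed to the next hub. Hence $rd\in\mathcal R$ exactly when $d$ is marked in $\tau(r)$, and then $\tau(rd)$ is a $d$-successor of $\tau(r)$. By induction, whenever $ru\in\mathcal R$, every such node has a continuation with route $u$ that ends at a hub.

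*Step 2: the two ways around a square meet.* Suppose that $rEN$ or $rNE$ is in $\mathcal R$. A step in one direction preserves the mark for the other. So $\tau(r)$ is marked with both directions, and both routes are in $\mathcal R$.

Choose a bet vertex $v$ reached with route $r$. By Lemma 3(i), we may identify answer and bet vertices with their nodes in $J$. Let $V_{EN}$ and $V_{NE}$ be the sets of answer vertices reachable from $v$ in $J$ along routes $EN$ and $NE$ respectively. We claim that they intersect.

If they do not, define $Q$ by changing $P$ as follows:

- put $\{1\}$ on the edges leaving $v$;
- put $\{1\}$ on the edges leaving $V_{EN}$;
- put $\{0\}$ on the edges leaving $V_{NE}$.

Under $Q$, the mode leaves idle only on an edge from $v$. So an answer vertex reached in mode $EN$ lies in $V_{EN}$, and one reached in mode $NE$ lies in $V_{NE}$. Both offer only the permitted answer. By Lemma 3(ii) and (∗), $Q$ is a reading.

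Take a path in $J$ from an initial node to its first visit to $v$, and extend it by one arc to a hub. Along this path $P$ and $Q$ have the same view, but at the hub $P$ is idle and $Q$ is armed. Appending $\mathsf{ask}$ gives a view of $P$ whose estimate contains both $a$ and $b$. This contradiction proves the claim.

*Step 3: directions commute.* Suppose $rENu\in\mathcal R$, and apply Step 2 to obtain $v'\in V_{EN}\cap V_{NE}$. The node $v'$ is reached with both routes $rEN$ and $rNE$. By Step 1, it has a continuation with route $u$ that ends at a hub. Append this continuation to both ways of reaching $v'$. We obtain
$$rNEu\in\mathcal R\qquad\text{and}\qquad\tau(rNEu)=\tau(rENu).$$
The same argument applies with $E$ and $N$ exchanged. Thus $\mathcal R$ is closed under permuting letters, and $\tau(r)$ depends only on the numbers $(i,j)$ of $E$'s and $N$'s in $r$.

*Step 4: the tiling.* Take a longest route in $\mathcal R$, with counts $(p,q)$. Its marked tile has no directions, so its tile is $t_{\rm fin}$. The empty route has tile $t_{\rm in}$. Every east-and-north lattice path from $(0,0)$ to $(p,q)$ is a permutation of the longest route, so it and its prefixes lie in $\mathcal R$. Every cell of the rectangle, and every pair of adjacent cells, lies on such a path. By Step 1, the tiles given by $\tau$ respect $R_E$ and $R_N$. Finally, $p+q$ is at most the length of $P$. ∎

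### 5.4 Undecidability and the length of plans

**Theorem 1.** *For state-determined worlds with four actions and four observations, and an observer with perfect recall, the following problems are $\Sigma^0_1$-complete and hence undecidable:*

1. *Redacted-Seek$_x$, with the fixed policy $h_0$ and the fixed stipulation $\Phi_1$;*
2. *Redacted-Seek$_{x,\lambda}$, with the fixed stipulation $\Phi_2$.*

*Proof.* Only the partition of $\Sigma$ induced by a policy matters. So plans and policies can be enumerated, and Lemma 1(i) puts both problems in $\Sigma^0_1$. The world $W$ is computable from the tiling instance, so Lemmas 2 and 4 prove part 1.

For part 2, a tiling yields a solution by Lemma 2. Conversely, let $(P,h)$ be a solution for $\Phi_2$. After the first action of $P$, the estimate contains $c$ or $c'$, and hence both. These vertices are reached only by the executions $0$ and $1$, so $h(0)=h(1)$. By Lemma 1(ii), the estimates under $h_0$ are contained in those under $h$. Since $\Phi_1$ remains true when an estimate shrinks, $P$ is a solution for $h_0$ and $\Phi_1$. Lemma 4 now gives a tiling. ∎

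**Corollary 1.** *For either problem of Theorem 1 and every computable $f:\mathbb N\to\mathbb N$, there is a world, with $n$ vertices say, that has a solution but none of length at most $f(n)$.*

*Proof.* Otherwise, by the proof above, a tiling would exist if and only if one existed with $p+q\le f(|V(W)|)$. That can be decided by exhaustive search. ∎

The bounds on plans in [1, Theorem 1 and Lemma 3] therefore have no computable counterpart under redaction.

The lower bound does not depend on exotic plans. Lemma 2 produces a deterministic acyclic plan, and Lemma 4 applies to all plans. So both problems remain undecidable when the robot is confined to any class containing the deterministic acyclic plans, such as the state-determined plans used in [1]. They also remain undecidable when plans are deterministic and the observer considers only deterministic readings, since every reading we constructed from a deterministic plan is deterministic.

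## 6 Where search remains possible

Throughout this section, $n=|V(W)|$. There are finitely many partitions of $\Sigma$, so decidability for a given policy implies decidability of the joint search.

### 6.1 Plans that never merge

A *forest plan* is a disjoint union of rooted trees, whose roots are the initial vertices and whose edges each bear one event. Sibling edges may bear the same event. The search in [1] relies on unfolding plans into trees [1, Lemma 2]. Figure 1 shows that unfolding can destroy a solution under redaction. The next theorem shows that this is the only obstacle to decidability.

**Theorem 2.** *For every $W$, $h$ and $\Phi$, it is decidable whether Redacted-Seek$_x$ has a solution that is a forest plan. If it has one, it has one of length at most triply exponential in $n$.*

*Proof.* Consider a forest plan $P$ that solves $W$. Each vertex has a unique view, namely the image of the path from its root.

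*Readings are described locally.* Let $v$ be a vertex and $S$ a set of world vertices of the same kind. A *choice for $S$ at $v$* replaces the event $e$ on each outgoing edge by a nonempty set $L$ of events of the same kind and with image $h(e)$. We require conditions 1–3 of Definition 1 for every $w\in S$. If $v$ is not terminal, we also require that each $w\in S$ has one of the chosen events available. The choice *passes* $S\cdot L$ to the child at the end of that edge.

In a finite forest, the last requirement, imposed everywhere, is equivalent to condition 4. So a reading amounts to a choice at every vertex, for $\{w_0\}$ at the roots and for the set passed down elsewhere.

Define a family $\mathcal A(v)$ from the leaves upward. A choice at $v$ is *viable* if it passes a member of $\mathcal A(v')$ to each child $v'$, and $\mathcal A(v)$ consists of the sets that have a viable choice at $v$.

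Define a family $\mathcal B(v)$ from the roots downward. At a root it is $\{\{w_0\}\}$. At a child $v'$ of $v$, it consists of the sets passed to $v'$ by viable choices for members of $\mathcal B(v)$.

Disjoint subtrees are relabelled independently. Hence $S\in\mathcal B(v)$ exactly when some reading pairs $v$ with precisely the vertices in $S$. The estimate at $x$ is therefore the union of all members of $\mathcal B(v)$, over all $v$ with view $x$.

*Types and profiles.* Let $\sigma(v)$ be the set of world vertices paired with $v$ by $P$ itself. It has at most one element. The *type* of $v$ consists of its kind, $\sigma(v)$, $\mathcal A(v)$ and $\mathcal B(v)$. There are at most $K=2(n+1)4^{2^n}$ possible types.

The *profile* of $v$ records its type, whether it is terminal, and the number of children with each combination of event and type, capped at $M=2^{|\Sigma|}$. Call a possible profile *consistent* if, for a vertex with exactly the children listed:

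- its own labels form a choice for its $\sigma$, which passes each child that child's $\sigma$;
- the defining equations hold for its $\mathcal A$ and for each child's $\mathcal B$.

Every profile occurring in $P$ is consistent, because capping affects neither condition. Indeed, consider $m$ children with the same event and type. Whether a choice is valid and viable depends only on the collection of label sets used on these children. Any nonempty collection of at most $m$ label sets of the right kind and image can be distributed among them, with any specified member on any specified child. There are fewer than $M$ label sets, so all $m\ge M$ behave alike.

*The search.* Call a set $\Theta$ of types *acceptable* if all its types have $\sigma=\emptyset$, or if the union of all members of their families $\mathcal B$ satisfies $\Phi$. Let $\mathcal G_0=\{\emptyset\}$. Put $\Theta$ in $\mathcal G_{d+1}$ if it is acceptable and there is a set $\Pi$ of consistent profiles such that:

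- the types of the profiles in $\Pi$ are exactly the members of $\Theta$;
- for each $y\in X$, the child types that occur in $\Pi$ with an event of image $y$ form a member of $\mathcal G_d$.

The families $\mathcal G_d$ are computable and increasing, so they are constant from $d=2^K$ on. A *root type* is one with the kind of $w_0$, with $\sigma=\{w_0\}$ and with $\mathcal B=\{\{w_0\}\}$. We claim that a forest solution of height less than $d$ exists exactly when $\mathcal G_d$ contains a nonempty set of root types. The theorem follows from this claim.

Given such a solution, let $\Theta_x$ and $\Pi_x$ be the sets of types and profiles of the vertices with view $x$. Backward induction on $|x|$ gives $\Theta_x\in\mathcal G_{d-|x|}$.

Conversely, unwinding a membership in $\mathcal G_d$ gives sets $\Theta_x$ and $\Pi_x$ for all $x$ of length less than $d$. Form every tree, up to isomorphism, in which each vertex with view $x$ is assigned a type in $\Theta_x$ and follows exactly a profile of that type in $\Pi_x$. There are finitely many. Let $P$ be their disjoint union.

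Each type in $\Theta_x$ is assigned to some vertex with view $x$: trace a chain of profiles back to a root, and complete the other branches arbitrarily. By consistency, the assigned sets $\sigma$ are the true ones, and $P$ solves $W$. The assigned families $\mathcal A$ are correct by induction from the leaves, and the families $\mathcal B$ are then correct by induction from the roots. Acceptability of every $\Theta_x$ now says that $P$ satisfies $\Phi$. ∎

### 6.2 Stipulations that only conceal, or only communicate

A stipulation without negated literals can only ask the observer to know less. One in which every literal is negated can only ask it to know more.

**Theorem 3.** *(i) If no literal of $\Phi$ is negated, both Redacted-Seek problems are decidable.*

*(ii) If every literal of $\Phi$ is negated, Redacted-Seek$_{x,\lambda}$ is decidable in polynomial time.*

*Proof.* (i) By Theorem 2, it suffices to turn a solution $P$ into a forest solution. Choose $d$ greater than the length of each of the finitely many readings of $P$. Unfold $P$ to depth $d$, splitting each edge into one copy for each event it bears. Copies of terminal vertices are terminal. The resulting forest plan $P'$ solves $W$ and has the same joint executions as $P$.

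Let $Q$ be a reading of $P$. On each edge of $P'$, bearing $e$ say, place those events of image $h(e)$ that $Q$ places on the original edge. This set is nonempty, and each event used by $Q$ appears on some copy, because $Q$ and $P$ have the same redaction. So every vertex at depth less than $d$ offers the same events as its original does in $Q$, and they lead to copies of the same vertices. This relabelling is therefore a reading of $P'$ with the same joint executions as $Q$.

Hence the estimates for $P'$ contain those for $P$. Enlarging an estimate preserves $\Phi$, so $P'$ is a solution.

(ii) An estimate contains the true world vertex, and shrinking an estimate preserves $\Phi$. So a solution visits only vertices $w$ for which $\{w\}$ satisfies $\Phi$. Conversely, any plan that solves $W$ and visits only such vertices is a solution under an injective policy: it is then its own only reading, and all its estimates are singletons. The existence of such a plan is an AND–OR reachability problem on $W$. ∎

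Part (ii) needs the freedom to choose the policy, as Theorem 1(1) shows.

### 6.3 Divulging only the possible views

Finally, suppose the observer is told only the set of views of the plan's joint executions, as it might learn by watching many missions. Then $\mathcal D$ consists of all plans that solve $W$ and have that set of views.

**Theorem 4.** *With this $\mathcal D$, it is decidable for every $W$, $h$ and $\Phi$ whether some plan solves $W$ and satisfies $\Phi$. If one does, then one of length less than $3^n$ does.*

*Proof.* Let $\mathcal T\subseteq X^*$ be finite, nonempty and closed under prefixes. Set $F(x)=\emptyset$ outside $\mathcal T$. For $x\in\mathcal T$, working from the leaves upward, call an event $e$ available at $w$ *good* if $w\cdot e\in F(x\,h(e))$. Put $w$ in $F(x)$ if both of the following hold:

- $w$ is a goal or has a good event;
- if $w$ is an observation vertex, all its available events are good.

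Working downward from the empty view $\varepsilon$, set
$$Z(\varepsilon)=\{w_0\}\cap F(\varepsilon),\qquad Z(xy)=\big(Z(x)\cdot h^{-1}(y)\big)\cap F(xy)\quad\text{for } y\in X.$$

Suppose a plan solves $W$ and has all its views in $\mathcal T$. Each vertex it reaches with view $x$ lies in $F(x)$, by backward induction, and hence in $Z(x)$, by forward induction.

Conversely, if $Z(\varepsilon)\ne\emptyset$, form a plan on the pairs $(w,x)$ with $w\in Z(x)$. Give it an edge bearing $e$ from $(w,x)$ to $(w\cdot e,x\,h(e))$ whenever both pairs exist, and make the vertices without outgoing edges terminal. This plan solves $W$ and reaches all of $Z(x)$ with view $x$.

So $\mathcal T$ is the set of views of a plan solving $W$ exactly when $Z(x)\ne\emptyset$ for all $x\in\mathcal T$, and then the estimates are the sets $Z(x)$. We therefore seek a tree $\mathcal T$ in which every $Z(x)$ is nonempty and satisfies $\Phi$.

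If the pair $(F,Z)$ repeats along a branch, replace the subtree at the upper occurrence by the subtree at the lower one. All remaining labels stay correct. Since $Z\subseteq F$, there are at most $3^n$ pairs, so a smallest suitable tree has height less than $3^n$. Only finitely many such trees need to be tried. ∎

## 7 Conclusion

Divulging the plan uncensored, which [1] adopts as a worst-case assumption, is also what allows its joint search to be complete and to terminate. Once the observer is unsure of a single pair of actions in the plan, the shape of the graph becomes evidence, and finding a convincing shape is as hard as the halting problem.

We have not determined the exact complexity of the forest and concealment-only cases, nor whether the length bound in Theorem 2 is tight. Our reduction also uses branching observations, and we leave open whether Redacted-Seek is decidable for robots without sensors.
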